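# The Communication Cost of Constraints in Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For an unconstrained quadratic loss, $M$ homogeneous clients can match fully synchronized training after a single round of communication. In this paper, we ask how much of this survives in *Federated Composite Optimization* (FCO), where the loss comes with a non-smooth regularizer or a constraint. We determine the minimax error of FCO with a quadratic loss, up to a factor $\log^2 M$, for all levels of noise, heterogeneity and local computation. Linear speedup takes $\tilde\Theta(\sqrt M)$ rounds under a general convex constraint, and already under a box constraint. It takes $\tilde\Theta(M^{1/3})$ rounds on a Euclidean ball. Neither number grows with the sample size. The upper bound comes from a new algorithm, *Federated Secant Dual Averaging* (FedSecant), which estimates nearby gradients from queries at distant feasible points and works in any norm. The lower bound holds for all randomized algorithms that query feasible points, even if they reuse samples. We extend both bounds to polynomial losses, and the upper bound to logistic regression.

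## 1 Introduction

In Federated Learning (FL), $M$ clients fit a common model while communicating only $R$ times. Each client computes $K$ stochastic gradients per round, hence $T=KR$ in total. A basic question is how small $R$ can be if we want *linear speedup*, that is, the error of order $1/\sqrt{MT}$ that one would get by pooling all the gradients.

For smooth unconstrained problems with homogeneous clients, the answer is known at both extremes. On general convex losses, no method substantially improves on the better of accelerated minibatch SGD and training on one client, and about $(MT)^{1/4}$ rounds are needed (Woodworth et al., 2021). On quadratic losses, one round is enough (Woodworth et al., 2020). Quadratics are therefore the standard example of a provable benefit from local steps.

Yuan, Zaheer and Reddi (2021) brought sparsity, low rank and constraints into FL through the problem

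$$
\min_{w\in\mathbb R^d}\ \Phi(w):=F(w)+\psi(w),\qquad F:=\frac1M\sum_{m=1}^M F_m, \tag{FCO}
$$

where the convex function $\psi$ is known to every client and may take the value $+\infty$. Their sharpest guarantee, for the algorithm FedDualAvg, concerns quadratic $F$. It gives linear speedup after about $M^{3/2}T^{1/2}$ rounds. This leaves open whether a known regularizer is free, whether it makes quadratics as hard as general losses, or whether the truth lies in between.

We show that it lies in between. Let $L$ be the smoothness, $B$ the initial Bregman distance, $\sigma^2$ the variance and $\zeta$ the heterogeneity. Suppose $\operatorname{dom}\psi$ contains a ball of radius $\varrho\ge0$. Up to a factor $\log^2M$, the minimax error is

$$
\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{B}{R^2}\min\left\{L,\ \frac{\Gamma}{\varrho+\sqrt{B/R}}\right\},
\qquad \Gamma:=\sqrt{\frac{\sigma^2}{K}+\zeta^2}. \tag{1}
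$$

The first two terms remain even if the clients synchronize after every step. The third is the cost of infrequent communication. It vanishes as $\varrho\to\infty$, and it is at most $\Gamma\sqrt B/R^{3/2}$ however thin the domain is.

| Setting (quadratic $F$, $\zeta=0$) | Method | Rounds for linear speedup |
|---|---|---|
| $\psi=0$ | One-shot averaging (Woodworth et al., 2020) | $1$ |
| Any $\psi$ | FedDualAvg (Yuan et al., 2021) | $O(M^{3/2}T^{1/2})$ |
| Any $\psi$ | Accelerated minibatch (Lan, 2012; Xiao, 2010) | $O((MT)^{1/4})$ |
| Any $\psi$, or a box | **This paper** | $\tilde\Theta(M^{1/2})$ |
| Euclidean ball | **This paper** | $\tilde\Theta(M^{1/3})$ |
| Finite-valued $\psi$ | **This paper** | $O(1)$ |

*Table 1. Here $L,B,\sigma$ are fixed, $T$ is large, and the variance is bounded on $\operatorname{dom}\psi$.*

**Contributions.** Our results are the following.

- We propose FedSecant (Section 3). Together with the minibatch baseline, it attains (1) for any $\psi$ and any norm. The resulting communication term is smaller than that of FedDualAvg by a factor of at least $R$ (Section 4.1).
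- We prove a matching lower bound for all randomized algorithms. Thus a constraint that every client knows raises the round complexity of quadratics from one to about $\sqrt M$ (Section 4.2).
- For polynomial losses of degree $p$, we show that the new communication term grows by a factor $p^2$, and that this growth is necessary. For logistic regression on a bounded set, $O(\sqrt M\log^2T)$ rounds suffice with one gradient evaluation per sample (Section 4.3).

**Notations.** We write $\|\cdot\|$ for a norm on $\mathbb R^d$ and $\|\cdot\|_*$ for its dual. The feasible set is $W:=\operatorname{dom}\psi$. The Bregman divergence of $h$ is $D_h(u,v):=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde\Theta$ also hides powers of $\ell:=\ln(eM)$.

### 1.1 Additional Related Work

**Federated Composite Optimization.** Later work on (FCO) includes strongly convex rates and statistical recovery (Bao et al., 2022), drift correction (Zhang et al., 2023), and methods with one server-side proximal step per round (Dai et al., 2026). We know of no earlier minimax characterization for quadratic losses with a constraint.

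**Intermittent Communication.** The oracle model is due to Woodworth et al. (2018). Patel et al. (2024) study its heterogeneous version. They observe that quadratic client losses with heterogeneity bounded on all of $\mathbb R^d$ must share a Hessian, which is consistent with the limit $\varrho\to\infty$ of (1).

Gains from local steps are also known under third-order smoothness (Yuan and Ma, 2020), with a Hessian-vector oracle (Bullins et al., 2021), and through variance reduction (Wang et al., 2017; Dahan et al., 2026). Our algorithm needs no second-order oracle, no smoothness of individual samples, and no sample reuse.

The closest minimax result is that of Novoselov et al. (2026). For unconstrained quadratics whose noise vanishes at the optimum, they obtain a communication term of order $1/(KR^2)$. Their noise model differs from ours, and the exponent $3/2$ does not arise in it.

**Techniques.** FedSecant uses several known components:

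- the outer loop of contracting proximal methods (Doikov and Nesterov, 2020);
- a local solver anchored at a global gradient (Shamir et al., 2014);
- sliding (Lan, 2016; Kovalev et al., 2022), here with accelerated dual averaging (Xiao, 2010) as the inner method;
- an extragradient correction (Nemirovski, 2004).

Dahan and Levy (2024) also exploit slowly moving iterates, but they query at those iterates. Our gain comes from querying far from them.

The lower bound builds on the chain of Nesterov (2004), the dead zones of Woodworth and Srebro (2016), and the odd–even split of Arjevani and Shamir (2015). It also uses random masking (Arjevani et al., 2023; Woodworth et al., 2021), with one coin per link as in Novoselov et al. (2026). What we add is a constraint that limits the signal on each link, and a rarely observed term that keeps the mean loss exactly quadratic.

## 2 Preliminaries

This section fixes the class of algorithms and recalls dual averaging.

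### 2.1 Intermittent Communication

Client $m$ holds $KR$ independent samples from a distribution $\mathcal D_m$. In a *query*, it selects one of these samples $\xi$ and a point $w\in W$, and observes a vector $g_m(w;\xi)$. The usual example is $g_m(w;\xi)=\nabla f(w;\xi)$. Queries are feasible, as they are in FedDualAvg, because the assumptions on the oracle hold only on $W$.

An algorithm runs for $R$ rounds, with at most $K$ sequential queries per client in each round. A query may depend on a shared random seed, on all replies from earlier rounds, and on the client's own replies in the current round. The output $\hat w\in W$ may depend on everything observed. The algorithm knows $\psi$, the geometry and all problem parameters.

Our lower bounds apply to this whole class. Our algorithms use each sample once and send $O(1)$ vectors per client per round.

### 2.2 Dual Averaging

Dual averaging keeps a weighted sum $G$ of past gradients. It recovers a primal point by solving

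$$
\min_{u\in W}\ \langle G,u\rangle+a\psi(u)+\theta D_h(u,v) \tag{2}
$$

for a center $v$ and weights $a\ge0$, $\theta>0$. This is the same kind of proximal step that FedDualAvg takes.

## 3 Proposed Algorithm for FCO

We first identify where local steps lose accuracy, and then describe the algorithm.

### 3.1 Limitation of Nearby Queries

An accelerated method with $R$ outer steps keeps an average $x$. It needs gradients at points $x+\gamma(y-x)$, where $y\in W$ and $\gamma$ is typically of order $1/R$. The clients can estimate $\nabla F(x)$ together. But when one client then queries the nearby point $x+\gamma(y-x)$, it incurs its full noise $\sigma$ and its full bias $\zeta$, however small $\gamma$ is.

For quadratic $F$, the secant identity

$$
\nabla F(x+\gamma(y-x))=\nabla F(x)+\gamma\big(\nabla F(y)-\nabla F(x)\big) \tag{3}
$$

offers a better choice. The client takes the first term from the server and estimates the bracket by querying the endpoints $x$ and $y$. Its own noise and bias are then multiplied by $\gamma$. The next definition covers (3) and its variants.

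**Definition 3.1 (Stencil).** Given $x,v\in W$ and a step $\gamma\in(0,1]$, a *stencil* of size $n$ specifies an anchor $z\in W$. For each $y\in W$, it also specifies points $z_1,\dots,z_n\in W$ and weights $c_1,\dots,c_n\in\mathbb R$. These choices are measurable and do not depend on $F$. The stencil has parameters $(\varepsilon,\Lambda_0,\Lambda_1)$ if, for all $x,v,y$ and every step $\gamma$ in use,

$$
\Big\|\nabla F(x+\gamma(y-x))-\nabla F(z)-\gamma\sum_{i}c_i\nabla F(z_i)\Big\|_*\le\gamma\varepsilon,
$$

$$
\Lambda(y)^2:=n\sum_i c_i^2\le\Lambda_0^2+\Lambda_1^2\|y-v\|^2 .
$$

Quadratics have two exact stencils of size $2$.

- **Endpoint stencil.** Take $z=x$, points $y,x$ and weights $1,-1$. By (3), the parameters are $(0,2,0)$.
- **Ball stencil.** Suppose $W$ contains the ball of radius $\varrho>0$ around $o$. Take $z=x+\gamma(v-x)$, points $o\pm\varrho(y-v)/\|y-v\|$ and weights $\pm\|y-v\|/(2\varrho)$. If $y=v$, use zero weights. The parameters are $(0,0,1/\varrho)$.

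### 3.2 Federated Secant Dual Averaging (FedSecant)

Algorithm 1 uses two estimators, always with fresh samples. The first, $\mathrm{Pool}(w)$, averages $K$ queries at $w$ from each of the $M$ clients. The second is computed by client 1 alone:

$$
\mathrm{Sec}(y):=\gamma\sum_{i=1}^n c_i\,g_1(z_i;\xi_i).
$$

Each *stage* takes three rounds. The clients first estimate the anchor gradient. Client 1 then runs accelerated dual averaging. Finally, the clients check one randomly chosen local step, and the server uses this check to remove the bias from the dual state.

---

**Algorithm 1** FedSecant$(w_0,\eta)$

Set $S=\lfloor R/3\rfloor$, $J=\lfloor K/(2n)\rfloor$, $\alpha_k=\frac{2k}{J(J+1)}$, $\tau_k=\sum_{i\le k}\alpha_i$, and $x_0=v_0=w_0$.

For $s=1,\dots,S$, let $(x,v)=(x_{s-1},v_{s-1})$, $\gamma=\frac{2}{s+1}$ and $\eta_s=s\eta$, and do the following.

1. **All clients** compute $\hat g=\mathrm{Pool}(z)$.
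2. **Client 1** sets $u_0=\bar u_0=v$ and $G_0=0$. For $k=1,\dots,J$, it computes
$$
\begin{aligned}
y_k&=(\tau_{k-1}\bar u_{k-1}+\alpha_ku_{k-1})/\tau_k,\\
g_k&=\hat g+\mathrm{Sec}(y_k),\qquad G_k=G_{k-1}+\alpha_kg_k,\\
u_k&=\arg\min_u\Big\{\langle G_k,u\rangle+\tau_k\psi(u)+\tfrac{1+\tau_k}{\eta_s}D_h(u,v)\Big\},\\
\bar u_k&=(\tau_{k-1}\bar u_{k-1}+\alpha_ku_k)/\tau_k .
\end{aligned}
$$
It draws $\kappa$ with $\Pr(\kappa=k)=\alpha_k$, and sets $\tilde g$ to $\hat g$ plus the mean of $J$ fresh copies of $\mathrm{Sec}(y_\kappa)$. It sends $\bar u_J,y_\kappa,G_J,\tilde g$.
3. **All clients** compute $\hat g'=\mathrm{Pool}(x+\gamma(y_\kappa-x))$. The **server** sets $C=\hat g'-\tilde g$ and
$$
v_s=\arg\min_u\Big\{\langle G_J+C,u\rangle+\psi(u)+\tfrac{3}{\eta_s}D_h(u,v)\Big\},\qquad x_s=x+\gamma(\bar u_J-x).
$$

Return $x_S$.

---

## 4 Theoretical Results

All results are stated under the following assumption.

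**Assumption 1.**

(a) $\psi$ is closed and convex, $W$ is closed, and $\Phi$ has a minimizer $w^\star$.

(b) $h$ is a Legendre function that is 1-strongly convex with respect to $\|\cdot\|$, and $\operatorname{dom}h\supset W$. The initial point $w_0\in W\cap\operatorname{int}\operatorname{dom}h$ satisfies $D_h(w^\star,w_0)\le B$.

(c) Each $F_m:\mathbb R^d\to\mathbb R$ is convex and differentiable. For $u,w\in W$,
$$F_m(u)\le F_m(w)+\langle\nabla F_m(w),u-w\rangle+\tfrac L2\|u-w\|^2.$$

(d) For $w\in W$, we have $\mathbb E\,g_m(w;\xi)=\nabla F_m(w)$ and $\mathbb E\|g_m(w;\xi)-\nabla F_m(w)\|_*^2\le\sigma^2$.

(e) For $w\in W$, we have $\|\nabla F_m(w)-\nabla F(w)\|_*\le\zeta$.

**Assumption 2.** $F$ is a polynomial of degree at most two, and $W$ contains a $\|\cdot\|$-ball of radius $\varrho\in[0,\infty)$.

The case $\varrho=0$ places no restriction on $W$. The quadratic theorem of Yuan et al. (2021) further assumes that every sample loss is convex and $L$-smooth, and that the norm is induced by the Hessian of $F$. We need neither condition.

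### 4.1 Upper Bound: Usefulness of Distant Queries

**Theorem 4.1.** *Under Assumptions 1 and 2, let $K\ge4$ and $R\ge3$. With a suitable $\eta$, FedSecant with the endpoint stencil satisfies*

$$
\mathbb E\,\Phi(x_S)-\Phi(w^\star)\lesssim\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{\Gamma\sqrt B}{R^{3/2}} .
$$

*With the ball stencil, the last term becomes $\Gamma B/(\varrho R^2)$. Choosing among these two methods and the accelerated minibatch method, based on the parameters alone, gives error at most a constant times (1).*

The proof is in Appendix B.

**Remark.** The communication term of FedDualAvg is of order $(LB^2\Gamma^2)^{1/3}R^{-2/3}$. The last term of (1) is at most

$$
\Big(\frac{LB}{R^2}\Big)^{1/3}\Big(\frac{\Gamma\sqrt B}{R^{3/2}}\Big)^{2/3}=(LB^2\Gamma^2)^{1/3}R^{-5/3}.
$$

If $\psi$ is finite everywhere, then $\varrho$ is arbitrary and three rounds attain the synchronized rate. In that case, however, Assumption 1(d) must hold on all of $\mathbb R^d$. This generally fails for least squares with random design, so bounded domains are the main case of interest.

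### 4.2 Lower Bound: Constraints Require Communication

**Theorem 4.2.** *Let $L,B,\sigma>0$, $\zeta,\varrho\ge0$, $M\ge2$ and $K,R\ge1$. For every algorithm there is a Euclidean instance of Assumptions 1 and 2, with $\psi$ the indicator of a compact convex set, on which*

$$
\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\gtrsim\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{B}{\ell^2R^2}\min\left\{L,\frac{\Gamma}{\varrho+\sqrt{B/R}}\right\}.
$$

*In this instance, $g_m(\cdot;\xi)$ is the gradient of a convex sample loss.*

*The last term is also a lower bound when $\varrho=\sqrt{2B}$ and $W$ is the Euclidean ball of that radius. It is a lower bound for a box when $\zeta=\varrho=0$, if oracles that are not gradient fields are allowed.*

The proof is in Appendix C. Combining the two theorems gives the number of rounds needed for linear speedup.

**Corollary 4.3.** *Let $\zeta=0$, $M\ge2$, $K\ge4$ and $T=KR\ge\max\{\sigma^2M/(L^2B),\ (L^2BM/\sigma^2)^{1/3}\}$. Define*

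$$
R^\star:=\min\big\{M^{1/2},\ (MB/\varrho^2)^{1/3}\big\}.
$$

*Error $O(\sigma\sqrt{B/(MT)})$ is attainable when $R\ge\max\{3,R^\star\}$. Any algorithm that guarantees it needs $R\gtrsim R^\star/\ell^2$.*

*Proof.* Divide (1) by $\sigma\sqrt{B/(MT)}$. The first two terms become at most $1$. The third becomes, up to a factor of two,

$$
\min\Big\{\frac{L\sqrt{BMT}}{\sigma R^2},\ \frac{\sqrt M}{R},\ \frac{\sqrt{MB}}{\varrho R^{3/2}}\Big\},
$$

and its first entry is at least $M/R^2$. The minimum is thus at most $1$ if $R\ge R^\star$, and at least $R^\star/R$ otherwise. ∎

**Remark.** For an $\ell_1$-ball or a nuclear-norm ball of radius $\varrho$, measured in its own norm, the standard choices of $h$ give $B\lesssim\varrho^2\log d$ (Kakade et al., 2012). Hence $O((M\log d)^{1/3})$ rounds suffice under these sparsity and low-rank constraints.

**Remark.** As in Woodworth et al. (2021), $L$ bounds the smoothness of the expected losses. The sample losses in Theorem 4.2 are only guaranteed to be $8MKRL$-smooth. If each sample loss must be $L$-smooth, our proof gives the lower bound with $L$ replaced by $L/(8MKR)$. We do not claim that (1) is minimax for that smaller class.

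### 4.3 Beyond Quadratic Losses

The secant identity has an analogue in every degree, and Markov's inequality for polynomials controls its weights.

**Theorem 4.4.** *Let $p\ge2$ be an integer.*

*(a) Under Assumption 1, let $W$ be bounded, $K\ge4(p+1)$ and $R\ge3$. Suppose that for all $x,y\in W$, the map $t\mapsto\nabla F(x+t(y-x))$ is uniformly within $\varepsilon_0$ of a polynomial of degree less than $p$ on $[0,1]$, in the norm $\|\cdot\|_*$. Then FedSecant with a suitable stencil has error*

$$
\lesssim\frac{p^2LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{p^2(\Gamma+R\varepsilon_0)\sqrt B}{R^{3/2}} .
$$

*(b) For all $L,B,\sigma>0$ and every algorithm, there is a Euclidean instance of Assumption 1 with $\zeta=0$, bounded $W$, and $F$ a polynomial of degree at most $p$, on which the error is*

$$
\gtrsim\frac1{\ell^2}\min\Big\{\frac{LB}{R^2},\ \frac{\sigma\sqrt B}{\sqrt{KR}},\ \frac{p^2\sigma\sqrt B}{\sqrt K\,R^{3/2}}\Big\}.
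$$

The three entries in (b) correspond to the minibatch method, a single client, and FedSecant. Once $p^2\ge R$, the bound becomes the communication term of Woodworth et al. (2021) for general smooth losses.

**Corollary 4.5 (Logistic regression).** *Under Assumption 1(a,b), suppose all clients sample the loss $\ln(1+e^{-\langle a,w\rangle})$ from one distribution with $\|a\|_*\le A$. Let $W$ have diameter at most $D$, and set*

$$p=1+\lceil(1+AD)\ln((1+AD)T)\rceil.$$

*If $R\ge p^2\sqrt M$ and $K\ge4(p+1)$, then FedSecant has error $\lesssim A\sqrt{B/(MT)}+p^2A^2B/T^2$.*

Both results are proved in Appendix D.

### 4.4 Proof Sketch and Discussions

We outline how the exponent $3/2$ arises on both sides when $\varrho=0$.

**Step 1: Progress of One Stage.** The weight on $D_h(\cdot,v)$ increases during a stage. This produces negative terms that absorb the errors of the local gradients. What remains is the pairing of their average error with $w^\star-v$, and the correction $C$ cancels this pairing in expectation. No stability bound between client trajectories is needed, which is why the norm can be arbitrary.

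**Step 2: Summing the Local Errors.** Stage $s$ has weight $s$ and local error of order $\Gamma/s$. Each stage therefore adds $O(\eta\Gamma^2)$ to a potential that is finally divided by $S^2$. Balancing $B/(\eta S^2)$ against $\eta\Gamma^2/S$ gives $\Gamma\sqrt B/S^{3/2}$.

**Step 3: Limiting the Signal.** The hard loss is a chain on $N\approx R\ell$ hidden directions. Without a constraint, a client overcomes the noise by querying very far along the last direction it knows. Our constraint limits this displacement to $\omega\approx\sqrt{B/N}$, which is just enough to contain the optimum. A chain of curvature $\Gamma/\omega$ then stays hidden. Failing to traverse it costs about $(\Gamma/\omega)B/N^2\approx\Gamma\sqrt B/N^{3/2}$.

## 5 Conclusion

We have determined the minimax error of quadratic FCO up to a factor $\log^2M$. Constraints rule out one-shot averaging, but they leave a round complexity that depends only on the number of clients and the geometry. Three questions remain: whether the logarithmic factor is real, what the rate is when every sample loss is $L$-smooth, and what happens with exact gradients, since our lower bound needs $\sigma>0$. Also, FedSecant returns a primal average, so our guarantees concern the objective value and not the sparsity of the output.

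# Appendices

Appendix A collects three standard facts. Appendices B and C prove Theorems 4.1 and 4.2. Appendix D treats polynomial and logistic losses.

## A Theoretical Background and Technicalities

Write $W^\circ:=W\cap\operatorname{int}\operatorname{dom}h$.

**Proposition A.1 (Three-point inequality).** *Let $v\in W^\circ$ and let $\Psi$ be the objective in (2). Its minimizer $u^+$ lies in $W^\circ$, and $\Psi(u)\ge\Psi(u^+)+\theta D_h(u,u^+)$ for all $u\in W$.*

*Proof.* The minimizer exists by closedness and strong convexity. Since $W^\circ\neq\emptyset$, the subdifferential sum rule applies. Since $h$ is Legendre, $\partial h$ is empty outside $\operatorname{int}\operatorname{dom}h$ (Rockafellar, 1970, Theorems 23.8 and 26.1). Hence $u^+\in W^\circ$, and $-\theta\nabla h(u^+)$ is a subgradient at $u^+$ of the convex function $\Psi-\theta h$ on $W$. The subgradient inequality is the claim. ∎

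In a general norm, averaging need not reduce the variance of the noise. We measure noise instead through

$$
\chi_v(g):=\max_{u\in W}\{\langle g,v-u\rangle-D_h(u,v)\},\qquad v\in W^\circ .
$$

By definition, for $u\in W$ and $\theta>0$,

$$
\langle g,v-u\rangle\le\theta^{-1}\big(D_h(u,v)+\chi_v(\theta g)\big). \tag{4}
$$

**Proposition A.2.** *The function $\chi_v$ is convex, and $0\le\chi_v(g)\le\frac12\|g\|_*^2$. If $X_0,\dots,X_N$ are square integrable and $\mathbb E[X_i\mid X_0,\dots,X_{i-1}]=0$ for $i\ge1$, then*

$$
\mathbb E\,\chi_v\Big(\sum_{i=0}^NX_i\Big)\le\mathbb E\,\chi_v(X_0)+\frac12\sum_{i=1}^N\mathbb E\|X_i\|_*^2 .
$$

*Proof.* The bounds follow by taking $u=v$ and by using $D_h(u,v)\ge\frac12\|u-v\|^2$. The function $\chi_v$ is the conjugate of a closed 1-strongly convex function. It is therefore differentiable and satisfies

$$\chi_v(g+g')\le\chi_v(g)+\langle g',\nabla\chi_v(g)\rangle+\tfrac12\|g'\|_*^2$$

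(Kakade et al., 2012). Apply this to $X_N,\dots,X_1$ in turn. The linear terms have mean zero. ∎

**Proposition A.3 (Weighted Hardy inequality).** *For $d_1,\dots,d_J\ge0$, let $m_k=\tau_k^{-1}\sum_{i\le k}\alpha_id_i$. Then $\sum_k\alpha_km_k^2\le4\sum_k\alpha_kd_k^2$.*

*Proof.* Set $m_0=0$. From $\alpha_kd_k=\tau_km_k-\tau_{k-1}m_{k-1}$ and $2m_km_{k-1}\le m_k^2+m_{k-1}^2$, we get

$$2\alpha_kd_km_k-\alpha_km_k^2\ge\tau_km_k^2-\tau_{k-1}m_{k-1}^2.$$

Summing gives $\sum\alpha_km_k^2\le2\sum\alpha_kd_km_k$. Now apply Cauchy–Schwarz. ∎

## B Proof of Theorem 4.1: Convergence of FedSecant

### B.1 Main Theorem and Lemmas

**Theorem B.1 (Detailed version of Theorem 4.1).** *Under Assumption 1, suppose that $F$ is quadratic or $W$ is bounded. Take a stencil of size $n\le K/2$ with parameters $(\varepsilon,\Lambda_0,\Lambda_1)$, and let $\Delta^2:=\varepsilon^2+\Gamma^2\Lambda_0^2$. If $R\ge3$ and*

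$$\eta\le\bar\eta:=\min\Big\{\frac{J^2}{16L},\frac1{76\Gamma\Lambda_1}\Big\},$$

*then*

$$
\mathbb E\,\Phi(x_S)-\Phi(w^\star)\le\frac{6B}{\eta S^2}+\frac{4\eta S\sigma^2}{MK}+\frac{80\eta\Delta^2}{S}. \tag{5}
$$

*In particular, for $\eta=\min\{\bar\eta,\ \sqrt{BMK}/(\sigma S^{3/2}),\ \sqrt B/(\Delta\sqrt S)\}$, the error is*

$$
\lesssim\frac{n^2LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{\Delta\sqrt B}{R^{3/2}}+\frac{\Gamma\Lambda_1B}{R^2}. \tag{6}
$$

The proof rests on two lemmas about a single stage. Fix a stage $s$ and condition on its initial state $(x,v)$. Define

$$
\tilde F(u):=\gamma^{-1}F(x+\gamma(u-x)),\qquad
\mathrm{Gap}:=(\tilde F+\psi)(\bar u_J)-(\tilde F+\psi)(w^\star).
$$

The function $\tilde F$ is convex and $\gamma L$-smooth on $W$, and $\nabla\tilde F(u)=\nabla F(x+\gamma(u-x))$.

**Lemma B.2 (Deterministic analysis of a stage).** *Suppose $\eta_s\gamma L\le J^2/8$. For arbitrary vectors $g_1,\dots,g_J$ and $C$,*

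$$
\begin{aligned}
\mathrm{Gap}+\frac3{\eta_s}D_h(w^\star,v_s)\le{}&\frac3{\eta_s}D_h(w^\star,v)+\sum_k\alpha_k\langle g_k-\nabla\tilde F(y_k),w^\star-u_k\rangle+\langle C,w^\star-v_s\rangle\\
&-\frac1{\eta_s}\Big[\frac12\sum_kD_h(u_k,u_{k-1})+\sum_k\alpha_kD_h(u_k,v)+D_h(v_s,v)\Big].
\end{aligned}
$$

**Lemma B.3 (Stochastic analysis of a stage).** *In the setting of Theorem B.1,*

$$
\mathbb E\Big[\mathrm{Gap}+\frac3{\eta_s}D_h(w^\star,v_s)\Big]\le\frac3{\eta_s}D_h(w^\star,v)+\eta_s\Big(\frac{4\sigma^2}{MK}+10\gamma^2\Delta^2\Big).
$$

*Proof of Theorem B.1.* We have $F(x_s)=\gamma\tilde F(\bar u_J)$. Convexity gives

$$\gamma\tilde F(w^\star)\le(1-\gamma)F(x)+\gamma F(w^\star),\qquad \psi(x_s)\le(1-\gamma)\psi(x)+\gamma\psi(\bar u_J).$$

Therefore

$$
\Phi(x_s)-\Phi(w^\star)\le(1-\gamma)\big(\Phi(x_{s-1})-\Phi(w^\star)\big)+\gamma\,\mathrm{Gap}.
$$

Let $A_s=s(s+1)/2$, so that $A_s\gamma=s$ and $A_s(1-\gamma)=A_{s-1}$. Define the nonnegative potential

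$$U_s=A_s\big(\Phi(x_s)-\Phi(w^\star)\big)+\frac3\eta D_h(w^\star,v_s).$$

Lemma B.3 and $s\gamma\le2$ give

$$
\mathbb E\,U_s\le\mathbb E\,U_{s-1}+\frac{4\eta s^2\sigma^2}{MK}+40\eta\Delta^2 .
$$

Sum over $s$, and use $U_0\le3B/\eta$, $\sum_{s\le S}s^2\le SA_S$ and $A_S\ge S^2/2$. This proves (5). Substituting the stated $\eta$, with $S\ge R/5$ and $J\ge K/(4n)$, proves (6). ∎

*Proof of Theorem 4.1.* Applying (6) to the two stencils of Section 3.1 gives the first two claims.

For the minibatch method, run the inner loop of Algorithm 1 once, with $\gamma=1$, $v=w_0$, $J=R$, step $\eta$, and $g_k=\mathrm{Pool}(y_k)$. Apply Lemma B.2 with $C=0$, and put $\nu_k=g_k-\nabla F(y_k)$. The term $\langle\nu_k,w^\star-u_{k-1}\rangle$ has mean zero. By (4) with $\theta=2\eta$ and Proposition A.2,

$$
\mathbb E\Big[\alpha_k\langle\nu_k,u_{k-1}-u_k\rangle-\frac{D_h(u_k,u_{k-1})}{2\eta}\Big]\le\frac{\eta\alpha_k^2\sigma^2}{MK}.
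$$

Since $\sum\alpha_k^2\le2/R$, the error of $\bar u_R$ is at most $3B/\eta+2\eta\sigma^2/(MKR)$ whenever $\eta\le R^2/(8L)$. Optimizing $\eta$ gives error $\lesssim LB/R^2+\sigma\sqrt{B/(MKR)}$.

The smallest of the three bounds is at most a constant times (1), because $\min\{1/a,1/b\}\le2/(a+b)$. ∎

### B.2 Deferred Proof of Lemma B.2

Let $l_k$ be the linearization of $\tilde F$ at $y_k$. Since $\bar u_k-y_k=\frac{\alpha_k}{\tau_k}(u_k-u_{k-1})$ and $\alpha_k^2/\tau_k\le4/J^2$, smoothness gives

$$
\tau_k\tilde F(\bar u_k)\le\tau_{k-1}l_k(\bar u_{k-1})+\alpha_kl_k(u_k)+\frac{2\gamma L}{J^2}\|u_k-u_{k-1}\|^2 .
$$

By the step-size condition, the last term is at most $D_h(u_k,u_{k-1})/(2\eta_s)$. By convexity,

$$l_k(\bar u_{k-1})\le\tilde F(\bar u_{k-1}),\qquad l_k(u_k)\le\tilde F(w^\star)+\langle\nabla\tilde F(y_k),u_k-w^\star\rangle.$$

Sum over $k$, and use $\tau_J=1$ and $\bar u_J=\sum_k\alpha_ku_k$:

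$$
\mathrm{Gap}\le\sum_k\alpha_k\big[\langle\nabla\tilde F(y_k),u_k-w^\star\rangle+\psi(u_k)-\psi(w^\star)\big]+\frac1{2\eta_s}\sum_kD_h(u_k,u_{k-1}). \tag{7}
$$

Let $\Psi_k$ be the objective minimized by $u_k$, and let $\Psi_0=D_h(\cdot,v)/\eta_s$. Applying Proposition A.1 to $\Psi_{k-1}$ gives

$$
\Psi_k(u_k)\ge\Psi_{k-1}(u_{k-1})+\frac{D_h(u_k,u_{k-1})}{\eta_s}+\alpha_k\Big[\langle g_k,u_k\rangle+\psi(u_k)+\frac{D_h(u_k,v)}{\eta_s}\Big]. \tag{8}
$$

The server minimizes $\Psi_J+\langle C,\cdot\rangle+D_h(\cdot,v)/\eta_s$. Proposition A.1 and $\Psi_J(v_s)\ge\Psi_J(u_J)$ give

$$
\begin{aligned}
&\langle G_J+C,w^\star\rangle+\psi(w^\star)+\frac{3D_h(w^\star,v)}{\eta_s}\\
&\qquad\ge\Psi_J(u_J)+\langle C,v_s\rangle+\frac{D_h(v_s,v)}{\eta_s}+\frac{3D_h(w^\star,v_s)}{\eta_s}.
\end{aligned} \tag{9}
$$

Telescope (8) from $\Psi_0(u_0)=0$ and insert the result in (9). This bounds $\sum_k\alpha_k[\langle g_k,u_k-w^\star\rangle+\psi(u_k)-\psi(w^\star)]$. Substituting that bound in (7) proves the lemma. ∎

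### B.3 Deferred Proof of Lemma B.3

Since $\eta_s\gamma\le2\eta$, Lemma B.2 applies, and $\eta_s\gamma\Gamma\Lambda_1\le1/38$.

**Decomposing the errors.** Write $g_k-\nabla\tilde F(y_k)=e+b_k+\nu_k$. Here $e=\hat g-\nabla F(z)$ is the anchor noise, $\nu_k$ is the centered part of $\mathrm{Sec}(y_k)$, and

$$
b_k=\nabla F(z)+\gamma\sum_ic_i\nabla F_1(z_i)-\nabla\tilde F(y_k),
$$

with the stencil taken at $y_k$. These satisfy the following bounds.

- The vector $e$ is a sum of independent centered terms whose second moments add up to at most $\bar\sigma^2:=\sigma^2/(MK)$.
- Since $\sum_i|c_i|\le\Lambda(y_k)$, we have $\|b_k\|_*\le\gamma(\varepsilon+\zeta\Lambda(y_k))$.
- Given the past, $\nu_k$ is a sum of independent centered terms whose second moments add up to at most $V_k:=\gamma^2\sigma^2\Lambda(y_k)^2/n$.

Similarly, $C=-(e+b_\kappa)+\nu'$. Given the local run and $\kappa$, the vector $\nu'$ is a sum of independent centered terms whose second moments add up to at most $\bar\sigma^2+V_\kappa/J$.

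All these vectors are square integrable, by induction on $k$. Indeed, $u_k$ is a Lipschitz function of $G_k$, while $\nabla F$ and $\Lambda$ grow at most linearly on $W$.

The inner products in Lemma B.2 add up to $(\mathrm I)+(\mathrm{II})+(\mathrm{III})+Z$, where

$$
(\mathrm I)=\sum_k\alpha_k\langle e+b_k,v-u_k\rangle,\quad
(\mathrm{II})=\sum_k\alpha_k\langle\nu_k,u_{k-1}-u_k\rangle,\quad
(\mathrm{III})=\langle C,v-v_s\rangle,
$$

$$
Z=\sum_k\alpha_k\langle\nu_k,w^\star-u_{k-1}\rangle+\Big\langle C+e+\sum_k\alpha_kb_k,\ w^\star-v\Big\rangle .
$$

We have $\mathbb EZ=0$, because $\Pr(\kappa=k)=\alpha_k$ independently of the local run.

**Bounding (I)–(III).** Set $\mathsf b=\sum_k\alpha_k\mathbb E\|b_k\|_*^2$ and $\mathsf v=\sum_k\alpha_k\mathbb EV_k/J$. For any real $\theta$ and any random vector $b$, possibly dependent on $e$, convexity and Proposition A.2 give

$$
\mathbb E\chi_v(\theta(e+b))\le\tfrac12\mathbb E\chi_v(2\theta e)+\tfrac12\mathbb E\chi_v(2\theta b)\le\theta^2\big(\bar\sigma^2+\mathbb E\|b\|_*^2\big). \tag{10}
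$$

Apply (4) with $\theta=2\eta_s$ to (I) and (II), and with $\theta=\eta_s$ to (III). Using (10), Proposition A.2 and $\alpha_k\le2/J$, we obtain

$$
\begin{aligned}
\mathbb E\Big[(\mathrm I)-\frac1{2\eta_s}\sum_k\alpha_kD_h(u_k,v)\Big]&\le2\eta_s(\bar\sigma^2+\mathsf b),\\
\mathbb E\Big[(\mathrm{II})-\frac1{2\eta_s}\sum_kD_h(u_k,u_{k-1})\Big]&\le\eta_s\sum_k\alpha_k^2\,\mathbb EV_k\le2\eta_s\mathsf v,\\
\mathbb E\Big[(\mathrm{III})-\frac1{\eta_s}D_h(v_s,v)\Big]&\le\eta_s(\bar\sigma^2+\mathsf b)+\frac{\eta_s}2(\bar\sigma^2+\mathsf v).
\end{aligned}
$$

The right sides add up to at most $\eta_s(4\bar\sigma^2+3\mathsf b+\frac52\mathsf v)$. Let $Y=\sum_k\alpha_k\|y_k-v\|^2$. Since $nJ\ge K/4$,

$$
3\mathsf b+\tfrac52\mathsf v\le6\gamma^2\varepsilon^2+\gamma^2\Big(6\zeta^2+\frac{10\sigma^2}K\Big)\sum_k\alpha_k\mathbb E\Lambda(y_k)^2
\le10\gamma^2\big(\Delta^2+\Gamma^2\Lambda_1^2\,\mathbb EY\big).
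$$

**Absorbing $Y$.** Lemma B.2 still has the unused term $-\frac1{2\eta_s}\sum_k\alpha_kD_h(u_k,v)$. Take $d_k=\|u_k-v\|$ in Proposition A.3. We have $y_1=v$, and $\alpha_k\le2\alpha_{k-1}$ for $k\ge2$, so $\|y_k-v\|\le3m_k$ for every $k$. Hence

$$Y\le36\sum_k\alpha_kd_k^2\le72\sum_k\alpha_kD_h(u_k,v).$$

The unused term is thus at most $-Y/(144\eta_s)$. It absorbs $10\eta_s\gamma^2\Gamma^2\Lambda_1^2Y$, because $1440\le38^2$. ∎

## C Proof of Theorem 4.2: Lower Bound

Throughout this appendix the norm is Euclidean, $h=\frac12\|\cdot\|^2$, $w_0=0$, and $\psi$ is the indicator of $W$. The notation is independent of that of Algorithm 1.

### C.1 Construction and Main Lemmas

**Domain.** Fix an integer $N$, let $\omega=\sqrt{2B/N}$, and let $n$ be a large integer. We use a known domain $W$ and hidden random orthonormal vectors $e_1,\dots,e_N$, in one of two forms.

- *Tree.* The coordinates are the non-root nodes of the complete $n$-ary tree of depth $N$. Let $\mathcal T$ be the set of $w\ge0$ in which the children of each node carry total mass at most that of the node. The root has mass $\omega$. Set $W=\mathcal T+\{w:\|w\|\le\varrho\}$. The $e_j$ are the coordinate vectors along a uniformly random path from the root to a leaf.
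- *Box.* Set $W=[-\omega/\sqrt n,\omega/\sqrt n]^{Nn}$, and split the coordinates into $N$ blocks of size $n$. The vector $e_j$ has independent uniform entries $\pm1/\sqrt n$ on block $j$, and zeros elsewhere.

In both cases $w^\star:=\omega\sum_je_j$ lies in $W$, and $\frac12\|w^\star\|^2=B$. Every $w\in W$ has $\|w\|\le\sqrt{2B}+\varrho$; for the tree, this is because each level of $\mathcal T$ has mass at most $\omega$. Moreover, for every fixed $w$ and all $j>r\ge0$,

$$
\mathbb E\big[\langle e_j,w\rangle^2\mid e_1,\dots,e_r\big]\le\|w\|^2/n. \tag{11}
$$

Define $x_0=1$ and $e_0=0$. For $1\le j\le N$, define

$$x_j=\langle e_j,w\rangle/\omega,\qquad t_j=x_{j-1}-x_j,\qquad d_j=e_{j-1}-e_j.$$

We call $t_j$ the value of *link* $j$. Note that $\nabla t_j=d_j/\omega$ and $\|\sum_jc_jd_j\|^2\le4\sum_jc_j^2$ for all reals $c_j$. On $\mathcal T$, the $t_j$ are nonnegative and sum to at most one. Therefore

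$$
\Big(\sum_jt_j^2\Big)^{1/2}\le1+\frac{2\varrho}\omega\ \text{ on the tree domain},\qquad|t_j|\le2\ \text{ on the box}. \tag{12}
$$

**Loss.** Let $\phi$ be a convex polynomial with $\phi(0)=\phi'(0)=0$. Theorem 4.2 uses $\phi(t)=t^2/4$, and Appendix D uses another choice. For $\lambda>0$, set

$$
F(w)=\lambda\omega\sum_{j=1}^N\phi(t_j).
$$

Then $F\ge0=F(w^\star)$. Since $\sum_jt_j=1-x_N$, Jensen's inequality gives

$$
x_N\le\tfrac12\quad\Longrightarrow\quad F(w)\ge\lambda\omega N\phi\big(\tfrac1{2N}\big). \tag{13}
$$

**Oracles.** Fix $\delta\in(0,1]$. Let $\phi_{\rm in}(t)$ be $\phi'$ evaluated at the projection of $t$ onto $[-\delta,\delta]$, and let $\phi_{\rm out}=\phi'-\phi_{\rm in}$. Both functions are nondecreasing, $|\phi_{\rm out}|\le|\phi'|$, and $\phi_{\rm out}$ vanishes on $[-\delta,\delta]$.

A sample consists of independent coins $b_1,\dots,b_N\sim\mathrm{Bernoulli}(1/K)$ and an independent variable $\beta$. The latter equals $8MKR$ with probability $1/(8MKR)$, and is zero otherwise. The reply is

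$$
g_m(w;\xi)=\lambda\sum_{j=1}^N\big[\mu_j\,\phi_{\rm out}(t_j)+\beta\,\bar\mu_j\,\phi_{\rm in}(t_j)\big]d_j,\qquad\bar\mu_j:=\mathbb E\mu_j. \tag{14}
$$

We use four choices of the multipliers $\mu_j$. Each choice declares certain links *open*.

| Type | Multiplier $\mu_j$ | Link $j$ is open |
|---|---|---|
| A | $1$ | always |
| B | $M/M_i$ if $j\equiv i\pmod 2$, otherwise $0$ | if $j\equiv i\pmod 2$ |
| C | $Kb_j$ | if $b_j=1$ |
| D | $Kb_j$ if $j=I(w)$, otherwise $1$ | if $b_j=1$ |

In type B, the clients form two groups of sizes $M_0=\lfloor M/2\rfloor$ and $M_1=\lceil M/2\rceil$, and $i$ is the group of client $m$. In type D, $I(w):=1+\max\{j\ge0:|x_j|>\delta/2\}$.

In all cases $0\le\bar\mu_j\le3$, and (14) is unbiased for the gradient of

$$F_m=\lambda\omega\sum_j\bar\mu_j\phi(t_j).$$

These functions are convex and average to $F$. If $\phi''\le H$ on the range of the links, then each $F_m$ is $12H\lambda/\omega$-smooth on $W$. In types A, B and C, the reply (14) is itself the gradient of a convex function.

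The part of (14) that contains $\beta$ is independent of the rest. Its variance tends to zero as $\delta\to0$, uniformly in $w$ and $n$. We fix $\delta$ so that this variance is at most $\sigma^2/2$.

**Truncated game.** Give each client a counter $r$, initially zero. At a query, set $r'=r+1$ if $r<N$ and link $r+1$ is open, and $r'=r$ otherwise. Reply with

$$
\lambda\sum_{j\le r'}\mu_j\phi_{\rm out}(t_j)d_j, \tag{15}
$$

where $I(w)$ is computed from $x_0,\dots,x_r$ only. Then set the counter to $r'$. After each round, raise all counters to their maximum.

**Lemma C.1 (Slow progress).** *Take $N=KR+1$ for type A, $N=R+1$ for type B, and $N=\lceil4R\ell\rceil$ for types C and D. In the truncated game, the final counter is less than $N$ with probability at least $1/2$.*

**Lemma C.2 (Reduction to the truncated game).** *Take $N$ as in Lemma C.1 and $n$ sufficiently large. For every algorithm that uses the true oracle (14), some value of $(e_1,\dots,e_N)$ gives*

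$$\mathbb EF(\hat w)\ge\tfrac14\lambda\omega N\phi\big(\tfrac1{2N}\big).$$

*Proof of Theorem 4.2.* Let $\phi(t)=t^2/4$. Smoothness holds if $\lambda\le L\omega/6$. Lemma C.2 gives error at least

$$
\frac{\lambda\omega}{64N}=\frac{\lambda}{\omega}\cdot\frac{B}{32N^2}. \tag{16}
$$

We obtain each term from a separate instance. The largest of these bounds is at least a constant times their sum.

*Sequential term.* Use type A on the tree with $\lambda=L\omega/6$. By (16), the error is $\gtrsim LB/(KR)^2$.

*Heterogeneity term.* Use type B on the tree. Since $|\bar\mu_j-1|\le2$, (12) gives $\|\nabla F_m-\nabla F\|\le2\lambda(1+2\varrho/\omega)$. We may therefore take

$$\frac\lambda\omega=\min\Big\{\frac L6,\ \frac{\zeta}{2(\omega+2\varrho)}\Big\}.$$

*Noise term.* Use type C on the tree. By independence of the coins and (12), the $\phi_{\rm out}$ part of (14) has variance at most

$$2K\lambda^2\sum_j\phi'(t_j)^2\le\tfrac12K\lambda^2(1+2\varrho/\omega)^2.$$

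We may therefore take

$$\frac\lambda\omega=\min\Big\{\frac L6,\ \frac{\sigma}{\sqrt K(\omega+2\varrho)}\Big\}.$$

In the last two instances, $R\le N\le5R\ell$ and $\omega\le\sqrt{2B/R}$. Since $\Gamma\le\sigma/\sqrt K+\zeta$, (16) yields the last term of the theorem.

*Statistical term.* In $\mathbb R^2$, take

$$W=\{w:\ 0\le w_2\le H',\ |w_1|\le\sqrt{2B}+w_2\},$$

with $H'$ large enough that $W$ contains a ball of radius $\varrho$. Let $F_\pm(w)=a(w_2\pm w_1)$, where $a=\sigma/(2\sqrt{MKR})$. The sample loss is $F_\pm(w)+\xi w_1$ with $\xi\sim\mathcal N(0,\sigma^2)$.

The points $(\mp\sqrt{2B},0)$ are minimizers. At every $w\in W$, the two optimality gaps add up to at least $2a\sqrt{2B}$. By Pinsker's inequality, the laws of all $MKR$ sample gradients under the two signs have total variation distance at most $a\sqrt{MKR}/\sigma=1/2$. Hence one of the signs gives expected error at least $a\sqrt{2B}/2$.

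*Ball and box.* If $\varrho=\sqrt{2B}$, the ball $\{\|w\|\le\varrho\}$ contains $w^\star$ and lies inside the tree domain. The arguments for types B and C thus apply to it unchanged.

On the box, use type D. At most one link has a random multiplier, and $|\phi'(t_j)|\le1$ by (12). The $\phi_{\rm out}$ part then has variance at most $2K\lambda^2$. Take $\lambda=\min\{L\omega/6,\ \sigma/(2\sqrt K)\}$ in (16). ∎

In types A, B and C, all coefficients $\mu_j$ and $\beta\bar\mu_j$ are at most $24MKR$. The sample losses therefore have smoothness at most $48MKR\lambda/\omega\le8MKRL$, as stated in Section 4.2.

### C.2 Deferred Proof of Lemma C.1

In type A, a counter grows by at most $K$ per round. In type B, a client cannot pass two consecutive links, so a counter grows by at most one per round.

Consider types C and D. Order the queries in each round client by client, and reveal coins only when they are inspected. A query with counter $r$ inspects at most the coins $b_1,\dots,b_{r+1}$ of one of that client's samples.

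Suppose the coin $b_{r+1}$ of this sample was inspected earlier. Counters never decrease, so the earlier query also had counter $r$. The coin must then be zero, since otherwise the counter would have passed $r$. If the coin was not inspected earlier, it equals one with conditional probability $1/K$. Thus every query raises the counter with conditional probability at most $1/K$, even when samples are reused.

Let $Z_m$ be the increase achieved by client $m$ during a given round. Then

$$\mathbb Ee^{Z_m}\le\big(1+(e-1)/K\big)^K\le e^2.$$

By Jensen's inequality, $\mathbb E\max_mZ_m\le\ln\sum_m\mathbb Ee^{Z_m}\le2\ell$. The final counter therefore has mean at most $2R\ell$. Markov's inequality completes the proof. ∎

### C.3 Deferred Proof of Lemma C.2

Run the algorithm in the truncated game. Call a query with counter $r$ *good* if $|x_j|\le\delta/2$ for all $j>r$. Apply the same definition to the output, using the final counter.

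**All queries are likely to be good.** Fix a query and a value $r$. If the query is made with counter $r$, then every reply on which it depends had updated counter at most $r$. By (15), those replies involve only $e_1,\dots,e_r$. By induction over these replies, both the event that the counter equals $r$ and the query point on that event are functions of the seed, the samples and $e_1,\dots,e_r$.

Condition on these variables, apply (11) with Markov's inequality, and sum over $r$. The query fails to be good with probability at most

$$
\frac{4N(\sqrt{2B}+\varrho)^2}{n\,\delta^2\omega^2}.
$$

The same bound holds for the output. For large $n$, all queries and the output are good with probability at least $7/8$. Also, with probability at least $7/8$, all $MKR$ samples have $\beta=0$.

**The two games then coincide.** Consider a good query with counter $r$ and $\beta=0$. For $j\ge r+2$ we have $|t_j|\le\delta$, so these links contribute nothing to (14). The index $I(w)$ is at most $r+1$ and is determined by $x_0,\dots,x_r$.

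Suppose that $r<N$ and link $r+1$ is closed. In types B and C, $\mu_{r+1}=0$. In type D, either $I(w)=r+1$ and $\mu_{r+1}=0$, or $|x_r|\le\delta/2$ and $\phi_{\rm out}(t_{r+1})=0$. Hence (14) equals (15) in every case. By induction over the queries, the true and truncated runs are identical on the two events above.

**Conclusion.** By Lemma C.1, with probability at least $1/4$ both events hold and the final counter is less than $N$. The output then has $x_N\le\delta/2\le1/2$, and (13) applies. This proves the bound on average over $(e_1,\dots,e_N)$, and hence for some fixed value. ∎

## D Proof of Theorem 4.4 and Corollary 4.5

### D.1 Upper Bound for Polynomial Losses

Markov's inequality states that a real polynomial $P$ of degree less than $p$ satisfies

$$\max_{[0,1]}|P'|\le2(p-1)^2\max_{[0,1]}|P|$$

(Borwein and Erdélyi, 1995). Thus the functional $P\mapsto(P(\gamma)-P(0))/\gamma$ has norm at most $2p^2$ on this $p$-dimensional space.

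The dual unit ball of this space is the convex hull of the signed point evaluations. By Carathéodory's theorem, there are $p+1$ nodes $t_i\in[0,1]$ and weights $c_i$ with

$$
P(\gamma)-P(0)=\gamma\sum_ic_iP(t_i),\qquad\sum_i|c_i|\le2p^2 .
$$

The identity extends coordinatewise to vector-valued polynomials.

Split each node of nonzero weight into $\lceil(p+1)|c_i|/(2p^2)\rceil$ copies of equal weight. This gives at most $n:=2(p+1)$ nodes, and we pad with zero weights to get exactly $n$. Each new weight is at most $2p^2/(p+1)$ in absolute value, so $n\sum_ic_i^2\le8p^4$.

Take the anchor $z=x$ and the points $z_i=x+t_i(y-x)$. The error of this stencil is at most $2\varepsilon_0+2p^2\gamma\varepsilon_0$. Since $\gamma\ge2/(S+1)\ge2/R$, the stencil has parameters

$$\big((R+2p^2)\varepsilon_0,\ 3p^2,\ 0\big).$$

Part (a) now follows from (6). ∎

### D.2 Lower Bound for Polynomial Losses

Let $q=\min\{\lfloor p/2\rfloor,\lfloor\sqrt R\rfloor\}$. There is a polynomial $P$ of degree $q-1$ with

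$$
P(\sin^2\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^2 .
$$

On $[0,1]$, it satisfies $0\le P(t)\le\min\{1,1/(q^2t)\}$. On $[0,1/q^2]$ we can take $\theta\le\pi/(2q)$, which gives $P(t)\ge4/\pi^2$.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=\frac{q^2}2P^2$. This is a convex polynomial of degree $2q\le p$. The bounds on $P$ give

$$
\phi''\le\frac{q^2}2\ \text{ and }\ 0\le\phi'\le1\ \text{ on }[0,1],\qquad\phi''\ge\frac{q^2}{13}\ \text{ on }[0,1/q^2].
$$

Use type D on the tree with $\varrho=0$, so that every link lies in $[0,1]$. Take $N=\lceil4R\ell\rceil$ and

$$\lambda=\min\Big\{\frac{L\omega}{6q^2},\ \frac{\sigma}{2\sqrt K}\Big\}.$$

Then $F$ is $L$-smooth on $W$, and the $\phi_{\rm out}$ part of (14) has variance at most $2K\lambda^2\le\sigma^2/2$. Since $q^2\le N$, Lemma C.2 gives error at least

$$
\frac{\lambda\omega q^2}{416N}\gtrsim\min\Big\{\frac{LB}{N^2},\ \frac{q^2\sigma\sqrt B}{\sqrt K\,N^{3/2}}\Big\}.
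$$

Part (b) follows from $q^2\gtrsim\min\{p^2,R\}$ and $N\le5R\ell$. ∎

### D.3 Proof of Corollary 4.5

Assumption 1(c–e) holds with $L=A^2/4$, $\sigma=2A$ and $\zeta=0$. Parametrize a segment of $W$ by $t\in[-1,1]$. Along it, the sample gradient is $-a\,u(t)$, where

$$u(t)=\frac1{1+e^{c_0+c_1t}},\qquad c_0,c_1\in\mathbb R,\quad|c_1|\le AD/2.$$

In the strip $|\operatorname{Im}t|\le\pi/(AD)$, the exponential has nonnegative real part. Hence $u$ is analytic there, and $|u|\le1$. This strip contains the Bernstein ellipse with parameter $\rho=1+\pi/(AD)$.

A function that is analytic and bounded by one in this ellipse differs from its Chebyshev truncation of degree $p-1$ by at most $2\rho^{-(p-1)}/(\rho-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). Since $\ln\rho\ge1/(1+AD)$, our choice of $p$ makes this at most $1/T$.

Multiplying by $a$ and taking expectations verifies the hypothesis of Theorem 4.4(a) with $\varepsilon_0=A/T$. Then $\Gamma+R\varepsilon_0\le3A/\sqrt K$. The last term of that theorem is thus $\lesssim p^2A\sqrt B/(R\sqrt T)$, which is at most $A\sqrt{B/(MT)}$ when $R\ge p^2\sqrt M$. ∎
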